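\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\um}{u_{\max}}

\begin{document}
\begin{frontmatter}
\title{The Exact Value of Coordination in Planar Multi-Target Tracking\\ with Noisy, Speed-Limited Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field feedback lets a swarm follow moving targets without agent--target assignments. We determine how much accuracy this sacrifices and how much communication it needs. We consider $N$ agents with fixed positive noise and a fixed speed limit in a bounded convex planar domain $\Omega$. The task-demand density is known, positive and Lipschitz, and can be transported with speed to spare. Suppose that a coordinator may broadcast $R$ bits per unit time, with period at least $\tau$. We prove that, as $N\to\infty$, the smallest long-run mean squared Wasserstein error over all controllers is asymptotic to
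\[
\frac{|\Omega|}{4\pi}\,\frac{\ln(N\tau_*)}{N},\qquad
\tau_*=\min\bigl\{1,\max\{\tau,R^{-1/2},N^{-1/2}\}\bigr\}.
\]
Thus unlimited coordination asymptotically halves the error, and one broadcast bit per agent per unit time suffices for this. The optimum is attained by the Onsager feedback of Lei, Dai and Shi, with a scheduled gain and a diffusion-kernel density estimate. A version with no coordinator, in which agents observe only neighbors within distance $N^{-1/4}\ln^5N$, matches the best centralized controller to leading order.
\end{abstract}
\begin{keyword}
mean-field feedback control \sep density tracking \sep data-rate theorem \sep random matching
\end{keyword}
\end{frontmatter}

\section{Introduction}

A swarm that monitors moving targets can be directed through a time-varying density, which prescribes where agents are needed but not which agent goes where~\cite{EB,ZHL}. Lei, Dai and Shi~\cite{LDS} encode multi-target tracking in such a task-demand density $\rho_d$. They derive a feedback law from an Onsager-type principle and prove exponential convergence of the mean-field density. Their aim is to avoid the coordination burden of repeated reassignment.

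In this study, we ask what that coordination is worth. In the mean-field limit the question disappears, because independent agents already track $\rho_d$ with vanishing error. We therefore keep $N$ agents, with the noise and speed limit of~\cite{LDS}, and compare all controllers. The error is the squared Wasserstein distance $W_2^2$ between the empirical measure and $\rho_d$, that is, the mean squared length of the best assignment of agents to demand.

For independent samples, this is the random matching problem. Its planar order $\ln N/N$ was found by Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. The constant was predicted in~\cite{CLPS} and established by Ambrosio, Stra and Trevisan~\cite{AST}. It equals $|\Omega|/4\pi$ for every positive H\"older density on a bounded connected Lipschitz domain~\cite{AGT}; see~\cite{AG,AGGT,Xu} for refinements. Less is known for controlled agents. Kalise, Moschen and Pavliotis~\cite{KMP} prove local stabilization of a finite swarm down to a sampling-error bound, and observe numerically that feedback lowers the error further. Munoz~\cite{Mun} determines optimal orders of convergence in mean field control with Lipschitz costs. There, cooperation beats independent sampling in one dimension, while the logarithm persists in two.

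In this paper, we compute the optimal planar error with its leading constant, for every communication budget. We assume a bounded convex domain, fixed positive noise, and a known positive Lipschitz demand that can be transported strictly within the speed limit. Our contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove that, with broadcast rate $R$ and period at least $\tau$, the optimal long-run error is
\[
\frac1N\Bigl[\frac{|\Omega|}{4\pi}\ln(N\tau_*)+O\bigl(\sqrt{\ln N\ln\ln N}\bigr)\Bigr],
\]
with $\tau_*$ as in the abstract (Theorem~\ref{thm:value}). The constant in front of $\ln N/N$ is $|\Omega|/4\pi$ without communication and $|\Omega|/8\pi$ with unrestricted centralized control.
\item We show that assignments do not improve this leading term. It is attained from every initial configuration by the feedback of~\cite{LDS}, with a scheduled gain and a suitable density estimate. The constant $|\Omega|/8\pi$ is also attained using only nearby agents (Theorem~\ref{thm:local}).
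\end{enumerate}

The factor one half has a simple origin. Each dyadic length scale between $N^{-1/2}$ and $1$ contributes equally to the matching cost. In time $N^{-1/2}$ a controller moves an agent by about one interagent distance, while noise moves it by $N^{-1/4}$. Hence only the scales above $N^{-1/4}$ can be corrected. Similarly, correcting the scale $h$ requires $h^{-2}$ numbers every $h^2$ units of time, so the rate $R$ reaches down to $h=R^{-1/4}$.

Compared with~\cite{KMP,Mun}, we obtain the sharp constant and its dependence on communication. Compared with classical data-rate theorems~\cite{NE,TM}, which give thresholds for stabilizing linear systems, we give the optimal accuracy of a large nonlinear system. Our matching estimates adapt the heat-kernel linearization of~\cite{AST,AG} to points that are not identically distributed. Our density estimate is a time-dependent form of the diffusion estimator of~\cite{BGK}.

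Section~\ref{s2} states the problem, and Section~\ref{s3} collects estimates for independent agents. Section~\ref{s4} proves the lower bound. Sections~\ref{s5} and~\ref{s6} construct the broadcast and local feedback laws, and Section~\ref{s7} concludes.

\section{Problem Formulation}\label{s2}

Let $\Omega\subset\mathbb R^2$ be open, bounded and convex, with diameter $d_\Omega$. Fix $D>0$ and $\um>0$. The agents start from arbitrary points of $\overline\Omega$ and obey the normally reflected equations
\begin{equation}\label{sde}
\mathrm dx_i=u_i\dd t+\sqrt{2D}\dd W_i-\mathbf n_i\dd L_i,\qquad |u_i|\le\um,
\end{equation}
with independent Wiener processes $W_i$. Each $u_i$ is a nonanticipating function of the trajectories, whose filtration is $(\F_t)$. By~\cite{Tan} and Girsanov's theorem, \eqref{sde} has a solution, unique in law.

Write $\mu_t=N^{-1}\sum_i\delta_{x_i(t)}$ and $\nu_t=\rho_d(\cdot,t)$. We identify densities with measures and make two assumptions.
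\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The probability densities $\rho_d$ belong to $C^1([0,T];W^{1,\infty}(\Omega))$ for all $T$. For some $\Lambda$, they satisfy $\Lambda^{-1}\le\rho_d\le\Lambda$ and $|\nabla\rho_d|\le\Lambda$.
\item There is a Borel field $v_d$ with $\int\varphi\,\partial_t\rho_d=\int\rho_dv_d\cdot\nabla\varphi$ for all $\varphi\in H^1(\Omega)$, such that
\[
b:=v_d+D\nabla\ln\rho_d\quad\text{satisfies}\quad V:=\sup|b|<\um .
\]
\end{enumerate}
The drift $b$ keeps the law of an agent equal to $\nu_t$. Both assumptions hold for the demand of~\cite{LDS} when the agents are fast enough.

\begin{proposition}[Gaussian demands]
Let $\rho_d=\sum_mw_m\phi_m$ be a finite mixture with fixed weights, where $\phi_m\propto e^{-|x-y_m(t)|^2/2\sigma_m^2}$ is normalized on $\Omega$. Suppose that $y_m\in C^1([0,\infty);\overline\Omega)$ and $|\dot y_m|\le V_0$. If $\um>V_0+Dd_\Omega/\min_m\sigma_m^2$, then \textup{(A1)} and \textup{(A2)} hold.
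\end{proposition}

\begin{proof}
(A1) is immediate, and $|\nabla\ln\rho_d|\le d_\Omega/\min\sigma_m^2$. Fix $m$ and $t$. Then $\partial_t\phi_m=h\phi_m$, where $h$ is affine with gradient $\dot y_m/\sigma_m^2$ and has zero $\phi_m$-mean. Let $O_s$ be the reflected Ornstein--Uhlenbeck semigroup generated by $\Delta+\nabla\ln\phi_m\cdot\nabla$. Since $\Omega$ is convex, two trajectories with the same noise contract at rate $\sigma_m^{-2}$. Hence $\psi_m=\int_0^\infty O_sh\dd s$ has $|\nabla\psi_m|\le|\dot y_m|$, and $\int\phi_m\nabla\psi_m\cdot\nabla\varphi=\int\phi_mh\varphi$. Take $v_d=\sum_mw_m\phi_m\nabla\psi_m/\rho_d$, so that $|v_d|\le V_0$.
\end{proof}

For $\tau\in[0,\infty)$ and $R\in[0,\infty]$, a controller of class $\mathcal C(\tau,R)$ has some positive period $\theta\ge\tau$. At each time $n\theta$, a coordinator who sees all past trajectories broadcasts one of at most $2^{R\theta}$ messages. The drift $u_i$ depends only on the trajectory of agent $i$ and the messages received so far. All rules may depend on $i$, $N$, the initial configuration and the whole past and future demand. By convention, $\mathcal C(0,\infty)$ contains all controllers, including those that reassign agents continuously. Define
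\[
\mathcal J(u)=\limsup_{T\to\infty}\frac1T\int_0^T\E W_2^2(\mu_t,\nu_t)\dd t,\qquad
\mathcal V_N(\tau,R)=\inf_{u\in\mathcal C(\tau,R)}\mathcal J(u),
\]
and $\tau_*=\min\{1,\max\{\tau,R^{-1/2},N^{-1/2}\}\}$.

Throughout, $\ell:=\ln N$. The constants $C,c>0$ depend only on $\Omega,\Lambda,D,V,\um$, and $N$ exceeds a threshold with the same dependence. In particular, $\tau$ and $R$ may vary with $N$.

\section{Independent Agents: Kernel and Matching Estimates}\label{s3}

\subsection{Reflected Diffusions and the Closed-Loop Kernel}

Let $g_a(z)=(4\pi a)^{-1}e^{-|z|^2/4a}$. Let $P_a=e^{a\Delta}$ be the Neumann heat semigroup of $\Omega$, with kernel $p_a$. We use the following known bounds, from \cite[Theorem 3.2.9]{Dav}, \cite[Theorem 1.2]{WY} and \cite{Bro}, respectively. For bounded $a$,
\begin{equation}\label{heat}
p_a(x,y)\le Cg_{Ca}(x-y),\quad |\nabla_xp_a(x,y)|\le\frac{C}{\sqrt a}g_{Ca}(x-y),\quad
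\int_\Omega p_a(y,y)\dd y\le\frac{|\Omega|}{4\pi a}+\frac C{\sqrt a}.
\end{equation}

By convexity, reflection never increases the distance to a point of $\overline\Omega$. Let $x_i'$ have the same noise as $x_i$, zero drift, and $x_i'(t-s)=x_i(t-s)$. It\^o's formula gives, for $s\le2$ and $p\ge2$,
\begin{equation}\label{move}
|x_i(t)-x_i'(t)|\le\um s,\qquad
\E\bigl[|x_i(t)-x_i(t-s)|^p\,\big|\,\F_{t-s}\bigr]^{1/p}\le C\sqrt{ps}.
\end{equation}
In the same way, $W_2^2(\sigma,P_a\sigma)\le4a$ for every probability measure $\sigma$.

We also use two consequences of Girsanov's theorem. The first is a \emph{substitution principle}. If two controllers apply the same drifts during $[s,t]$ on an event $A\in\F_t$, then they give $A$ the same conditional probability given $\F_s$. Indeed, their Girsanov densities agree on $A$. The second is Duhamel's formula for the density $m_s$ of an agent started at $z$:
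\begin{equation}\label{duh}
m_s(x)=p_{Ds}(x,z)+\E\int_0^su_i(r)\cdot\nabla_yp_{D(s-r)}\bigl(x,x_i(r)\bigr)\dd r .
\end{equation}
If the drift is a Borel field $u(x,t)$, we write $U_{s,t}$ for the transition operator and its kernel. On $L^2$ data it gives the unique weak solution of the no-flux Fokker--Planck equation \cite[Proposition 4.1]{LDS}, since that solution also satisfies Duhamel's formula.

Let $\kappa(t)\ge D$ be a piecewise continuous gain, and put $a(s,t)=\int_s^t\kappa$. For a density $\rho=q\rho_d$, the Onsager feedback of~\cite{LDS} is
\begin{equation}\label{ons}
u=v_d+\kappa\nabla\ln\rho_d-(\kappa-D)\nabla\ln\rho=b-(\kappa-D)\nabla\ln q .
\end{equation}
Its closed-loop equation, with no-flux boundary condition, is linear:
\begin{equation}\label{cl}
\partial_t\rho+\nabla\cdot(\rho v_d)=\kappa\nabla\cdot(\rho_d\nabla q).
\end{equation}
Let $S_{s,t}$ be its solution operator, so that $S_{s,t}\nu_s=\nu_t$. If $\rho$ solves \eqref{cl} and the field \eqref{ons} is bounded, then $\rho$ also solves the Fokker--Planck equation of that field. Thus $\rho(t)=U_{s,t}\rho(s)$. When $\kappa=D$, we have $u=b$ and $U=S$.

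\begin{lemma}\label{ker}
We have $S_{s,t}\sigma=\nu_t\int k_{s,t}(\cdot,y)\sigma(\mathrm dy)$ for a kernel $k=k_{s,t}\ge0$. With $a=a(s,t)$ and constants independent of $\kappa$,
\begin{align*}
k&\le Cg_{Ca}(x-y)&&(a\le1),\\
|\nabla_xk|+|\nabla_yk|&\le Ca^{-1/2}g_{Ca}(x-y)&&(a>0),\\
|k-1|+|\nabla_yk|&\le Ce^{-a/C}&&(a\ge1).
\end{align*}
If $|u|\le\um$ and $a=t-s\le1$, the kernel $U_{s,t}$ satisfies the same bounds as $k$ and $\nabla_yk$ in the first two lines.
\end{lemma}

\begin{proof}
Use $a$ as the time variable. The backward equation of \eqref{cl} and the equation for $q$ are Neumann problems
\[
\partial_af=\Delta f+\beta\cdot\nabla f,\qquad \beta=\nabla\ln\rho_d\pm v_d/\kappa ,
\]
and $|\beta|\le C$. The fundamental solution is $\sum_nf_n$, where $f_0=p_a$ and $f_{n+1}(a)=\int_0^aP_{a-r}[\beta\cdot\nabla f_n(r)]\dd r$. By \eqref{heat}, the identity $g_a*g_{a'}=g_{a+a'}$ and induction,
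\[
a^{-1/2}|f_n|+|\nabla f_n|\le C^{n+1}a^{(n-1)/2}g_{Ca}\big/\Gamma\bigl(\tfrac{n+1}2\bigr).
\]
The two fundamental solutions are $\nu_t(x)k(x,y)$, in the variable $y$, and $k(x,y)\nu_s(y)$, in the variable $x$. This proves the bounds for $a\le1$. The argument for $U$ is the same.

Next, $\frac{\mathrm d}{\mathrm dt}\int\rho_d(q-1)^2=-2\kappa\int\rho_d|\nabla q|^2$. By Poincar\'e's inequality, $\|q-1\|_2$ decays exponentially in $a$. Apply the short-time bounds on intervals of $a$-length $1/3$ at both ends. This bounds $k-1$, $\nabla_xk$ and $\nabla_yk$ by $Ce^{-a/C}$ for $a\ge1$. Since $\Omega$ is bounded, the second line follows for $a\ge1$ as well.
\end{proof}

Since $\int k(x,y)\nu_s(\mathrm dy)=1$, every solution of \eqref{cl} satisfies
\begin{equation}\label{max}
\|q(t)-1\|_\infty\le\|q(s)-1\|_\infty,\qquad
\|\nabla q(t)\|_\infty\le Ca(s,t)^{-1/2}\|q(s)-1\|_\infty .
\end{equation}

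For a signed measure $\sigma$ of zero mass, define $\|\sigma\|_{-1,p}=\sup\{\int\varphi\dd\sigma:\|\nabla\varphi\|_{p'}\le1\}$, where $p'$ is the conjugate exponent. Then $\|\sigma\|_{-1,2}\le C\|\sigma\|_{-1,\infty}\le C\|\sigma\|_\infty$.

\begin{lemma}\label{sob}
Let $Q$ be $S_{s,t}$, $P_a$ or $U_{s,t}$, with $a$ as in Lemma~\ref{ker}. Then
\begin{align}
\|Q\sigma\|_{-1,p}&\le C\|\sigma\|_{-1,p}\qquad(p=2,\infty),\label{sob1}\\
\|Q(\delta_y-\delta_z)\|_{-1,2}&\le Ca^{-1/2}e^{-a/C}|y-z|.\label{sob2}
\end{align}
\end{lemma}

\begin{proof}
The semigroup $P_a$ is the case of a constant demand. Since $Q^*1=1$, for every constant $\gamma$,
\[
|\nabla Q^*\varphi(y)|\le Ca^{-1/2}\int_\Omega g_{Ca}(x-y)|\varphi(x)-\gamma|\dd x .
\]
Extend $|\nabla\varphi|$ by zero outside $\Omega$, and let $Z,Z'$ be independent with density $g_{Ca}$. For $\gamma=\varphi(y)$, convexity of $\Omega$ bounds the right side by $Ca^{-1/2}\E\int_0^1|Z|\,|\nabla\varphi|(y+rZ)\dd r$. Minkowski's inequality gives $\|\nabla Q^*\varphi\|_{p'}\le C\|\nabla\varphi\|_{p'}$, which is \eqref{sob1}.

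For $a\le1$, take $\gamma=Q^*\varphi(y)$. The right side is then at most
\[
Ca^{-1/2}\,\E\int_0^1|Z-Z'|\,|\nabla\varphi|\bigl(y+rZ+(1-r)Z'\bigr)\dd r\le Ca^{-1/2}\|\nabla\varphi\|_2 .
\]
Here we used Cauchy--Schwarz, and the fact that $rZ+(1-r)Z'$ has density at most $C/a$. For $a\ge1$, Lemma~\ref{ker} and Poincar\'e's inequality give $\|\nabla Q^*\varphi\|_\infty\le Ce^{-a/C}\|\nabla\varphi\|_2$. This proves \eqref{sob2}.
\end{proof}

\subsection{Matching Cost of Independent Points}

In this subsection, $X_1,\dots,X_N\in\overline\Omega$ are independent, $\mu=N^{-1}\sum_i\delta_{X_i}$, $m=\E\mu$, and $\nu$ is one of the densities $\nu_t$. Put $\epsilon=\ell^4/N$.

We use Bernstein's inequality~\cite{BLM}: a sum of independent centered variables, each bounded by $M$ and of total variance at most $v$, exceeds $r$ in modulus with probability at most $2e^{-c\min(r^2/v,\,r/M)}$. When we apply it uniformly in $x\in\Omega$, we take a union bound over a net of mesh $N^{-2}$. The functions concerned are Lipschitz enough for this by the stated derivative bounds.

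\begin{lemma}[Lower matching bound]\label{low}
Let $s\in(\epsilon,1]$. Suppose that $X_i$ has a density bounded by $1/s$ for all $i$ in a set $I$ with $|I|\ge N(1-1/\ell)$. Then
\[
N\,\E W_2^2(\mu,\nu)\ge\frac{|\Omega|}{4\pi}\ln(Ns)-C\ln\ell .
\]
\end{lemma}

\begin{proof}
1. We may assume $\E W_2^2(\mu,\nu)\le C\ell/N$. By convexity of $W_2^2$, the same bound holds for $W_2^2(m,\nu)$. Independently for each $i$, draw $Y_i$ given $X_i$ from an optimal plan between $m$ and $\nu$. The average law of the $Y_i$ is $\nu$. Define
\[
w_i=\mathbf 1\{i\in I,\ |X_i-Y_i|^2\le\epsilon\}\big/\nu(X_i),\qquad \bar w=\frac1N\sum_i\E w_i .
\]
We have $N^{-1}\sum_i\E[1/\nu(Y_i)]=|\Omega|$ and $N^{-1}\sum_i\PP(|X_i-Y_i|^2>\epsilon)\le C\ell^{-3}$. Since $1/\nu$ is Lipschitz, $\bar w\ge|\Omega|-C/\ell$.

2. Let $G=\int_\epsilon^sg_a\dd a$ and $\gamma=G(0)=\frac1{4\pi}\ln(s/\epsilon)$. Then $\|G\|_1\le s$, and
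\[
\|\nabla G\|_2^2=\int_\epsilon^s\!\!\int_\epsilon^s\frac{\mathrm da\dd a'}{4\pi(a+a')^2}\le\gamma,\qquad
|\nabla^jG(z)|\le\frac C{(\epsilon+|z|^2)^{j/2}}\quad(j=1,2,3).
\]
Set $f(x)=N^{-1}\sum_i\bigl(w_iG(x-X_i)-\E[w_iG(x-X_i)]\bigr)$. Then $\E\int f\dd\nu=0$. In $\E\int f\dd\mu$ only the diagonal terms survive. With $X_i'$ an independent copy of $X_i$,
\[
\E\int f\dd\mu=\frac1{N^2}\sum_i\bigl(\gamma\,\E w_i-\E[w_iG(X_i'-X_i)]\bigr)\ge\frac{\gamma\bar w-C}N .
\]
Using $\nu(x)\le\nu(X_i)+\Lambda|x-X_i|$ and $w_i^2\nu(X_i)=w_i$, we also get
\[
\E\int|\nabla f|^2\dd\nu\le\frac1{N^2}\sum_i\E\Bigl[w_i^2\int_\Omega|\nabla G(x-X_i)|^2\nu(x)\dd x\Bigr]\le\frac{\gamma\bar w+C}N .
\]

3. We have $w_i|\nabla^2G(x-X_i)|\le C/(\epsilon+|x-Y_i|^2)$. Bernstein's inequality therefore applies to the entries of $\nabla^2f(x)$ with $M,v\le C/(N\epsilon)=C\ell^{-4}$. It gives $\sup_\Omega|\nabla^2f|\le1/\ell$ outside an event of probability $e^{-c\ell^2}$. When this bound holds, Taylor's formula yields
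\[
2f(x)-2f(y)\le|\nabla f(y)|^2+(1+1/\ell)|x-y|^2\qquad(x,y\in\overline\Omega).
\]
Integrating against an optimal plan gives $(1+1/\ell)W_2^2(\mu,\nu)\ge2\int f\dd(\mu-\nu)-\int|\nabla f|^2\dd\nu$. The right side is always at most $C\ell$, so the exceptional event is negligible. Hence $(1+1/\ell)N\,\E W_2^2\ge\gamma\bar w-C$, which proves the claim.
\end{proof}

For probability densities $\sigma_0,\sigma_1$, let $j=\nabla(-\Delta)^{-1}(\sigma_1-\sigma_0)$, so that $\|j\|_2=\|\sigma_1-\sigma_0\|_{-1,2}$. The Benamou--Brenier formula gives~\cite{AST,Pey}
\begin{equation}\label{bb}
W_2^2(\sigma_0,\sigma_1)\le\int\frac{|j|^2}{\min(\sigma_0,\sigma_1)},\qquad
W_2^2(\sigma_0,\sigma_1)\le4\int\frac{|j|^2}{\sigma_0}.
\end{equation}

\begin{lemma}[Upper matching bound]\label{up}
Let $\theta\in[\epsilon,1]$. Suppose that $\E|X_i-z_i|^2\le C\theta$ for some points $z_i\in\overline\Omega$, and that $\|m-\nu\|_\infty\le\ell^{-2}$. Then
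\[
\bigl(N\,\E W_2^2(\mu,m)\bigr)^{1/2}\le\Bigl(\frac{|\Omega|}{4\pi}\ln(N\theta)\Bigr)^{1/2}+C\sqrt{\ln\ell}.
\]
\end{lemma}

\begin{proof}
1. We have $\|P_\epsilon m-\nu\|_\infty\le\ell^{-2}+C\sqrt\epsilon$. Bernstein's inequality with $M,v\le C\ell^{-4}$ gives $\|P_\epsilon\mu-\nu\|_\infty\le C/\ell$ outside an event of probability $e^{-c\ell^2}$. That event is negligible, because $W_2\le d_\Omega$. Expansion in Neumann eigenfunctions gives, for $\alpha<\beta$,
\begin{equation}\label{spec}
\|(P_\alpha-P_\beta)\delta_y\|_{-1,2}^2\le\int_{2\alpha}^{2\beta}p_a(y,y)\dd a .
\end{equation}
It also gives $\|(P_{1/N}-P_\epsilon)m\|_{-1,2}\le\sqrt\epsilon\|m-\nu\|_2+\epsilon\|\nabla\nu\|_2\le CN^{-1/2}$. By independence and \eqref{heat},
\[
\E\|(P_{1/N}-P_\epsilon)\mu\|_{-1,2}^2\le C(\ln\ell)/N .
\]
Combine this with $W_2^2(\mu,P_{1/N}\mu)\le4/N$ and the second bound in \eqref{bb}. We obtain $\E W_2^2(\mu,P_\epsilon\mu)\le C(\ln\ell)/N$. By convexity, $W_2^2(m,P_\epsilon m)$ obeys the same bound.

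2. By the first bound in \eqref{bb}, $W_2^2(P_\epsilon\mu,P_\epsilon m)\le(1+C/\ell)\int|j_1+j_2|^2/\nu$, where
\[
j_1=\nabla(-\Delta)^{-1}(P_\epsilon-P_\theta)(\mu-m),\qquad j_2=\nabla(-\Delta)^{-1}P_\theta(\mu-m).
\]
Independence and \eqref{sob2} give $\E\|j_2\|_2^2\le N^{-2}\sum_i\E\|P_\theta(\delta_{X_i}-\delta_{z_i})\|_{-1,2}^2\le C/N$.

Let $H=\int_\epsilon^\theta p_a\dd a$. Then $|\nabla_xH|\le C/|x-y|$, and $m(y)/\nu(x)\le1+C\ell^{-2}+C|x-y|$. By independence, \eqref{spec} and the trace bound in \eqref{heat},
\[
N\,\E\int\frac{|j_1|^2}\nu\le\iint|\nabla_xH(x,y)|^2\frac{m(y)}{\nu(x)}\dd x\dd y\le\frac{|\Omega|}{4\pi}\ln\frac\theta\epsilon+C .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Arbitrary Controllers: Lower Bound}\label{s4}

Messages make the agents dependent. To remove this dependence, we show that independent agents are extremely unlikely to match well. We then sum over all possible messages.

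\begin{proposition}[Lower tail]\label{tail}
Let $s\in[N^{-1/2}\ell^{-8},\ell^{-8}]$, and let $\nu$ be one of the densities $\nu_t$. Suppose that the agents start from deterministic points, and that each $u_i$ depends only on the trajectory of agent $i$. Then
\[
\PP\Bigl(N\,W_2^2(\mu_s,\nu)<\frac{|\Omega|}{4\pi}\ln(Ns)-C\sqrt\ell\Bigr)\le2e^{-\ell^8/2s}.
\]
\end{proposition}

\begin{proof}
1. The Girsanov density factorizes, so the agents are independent. Let $m_i$ be the density of $x_i(s)$, and let $z_i=x_i(0)$. Girsanov's theorem, H\"older's inequality and \eqref{heat} give $\E|\varphi(x_i(r))|\le Cr^{-2/3}\|\varphi\|_{3/2}$ for $r\le1$. Also $\|\nabla_yp_a(x,\cdot)\|_{3/2}\le Ca^{-5/6}$. Thus \eqref{duh} yields
\[
\|m_i-p_{Ds}(\cdot,z_i)\|_\infty\le C\int_0^sr^{-2/3}(s-r)^{-5/6}\dd r\le Cs^{-1/2}.
\]
In particular $m_i\le C/s$. Take a square grid of side $\delta=\sqrt s\,\ell^{-4}$. On each square contained in $\Omega$, the oscillation of $m_i$ is at most $C(s^{-1/2}+\delta s^{-3/2})\le C/(s\ell^4)$.

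2. Let $\underline m_i$ equal the infimum of $m_i$ on each such square, and zero elsewhere. Let $B_i$ be the disk of radius $\ell\sqrt s$ about $z_i$. By \eqref{move}, $m_i$ has mass at most $C\ell^{-2}$ outside $B_i$. The part of $\Omega\cap B_i$ not covered by the squares lies within $\sqrt2\delta$ of the boundary of this convex set. Its area is therefore at most $C\delta\ell\sqrt s$. Hence
\[
\int(m_i-\underline m_i)\le C\ell^{-2}+\pi\ell^2s\cdot\frac C{s\ell^4}+\frac Cs\,\delta\ell\sqrt s\le C\ell^{-2}.
\]
We can thus sample $x_i(s)$ as follows. With probability at most $C\ell^{-2}$ the agent is \emph{exceptional}. Otherwise it selects a square and is then placed uniformly in it. By Chernoff's bound, more than $N/\ell$ agents are exceptional with probability at most $e^{-N/\ell}\le e^{-\ell^8/2s}$.

3. Condition on the selected squares and on the positions of the exceptional agents, and assume that there are at most $N/\ell$ of the latter. Let $F=\sqrt N\,W_2(\mu_s,\nu)$. Lemma~\ref{low}, with $\delta^2$ in place of $s$, gives
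\[
\E F^2\ge A:=\frac{|\Omega|}{4\pi}\ln(Ns)-C\ln\ell .
\]
The function $F$ is $1$-Lipschitz in the configuration in $\mathbb R^{2N}$. The uniform law on a square of side $\delta$ is a $\delta$-Lipschitz image of the standard Gaussian law. The Gaussian Poincar\'e and concentration inequalities~\cite{BLM} give $\operatorname{Var}F\le\delta^2\le1$ and $\PP(F\le\E F-1)\le e^{-1/2\delta^2}$. Outside this event, $F^2\ge(\sqrt A-2)^2\ge A-C\sqrt\ell$.
\end{proof}

\begin{theorem}[Universal lower bound]\label{thm:low}
Assume \textup{(A1)}. For every initial configuration and every $u\in\mathcal C(\tau,R)$,
\[
N\mathcal J(u)\ge\frac{|\Omega|}{4\pi}\ln(N\tau_*)-C\sqrt\ell .
\]
If $\tau_*=N^{-1/2}$, the same bound holds for $N\,\E W_2^2(\mu_t,\nu_t)$ at every time $t\ge1$.
\end{theorem}

\begin{proof}
Put $s=\tau_*\ell^{-8}$. Fix $t\ge1$ and condition on $\F_{t-s}$.

1. Suppose $\tau_*=N^{-1/2}$. Let $\mu_t'$ be the empirical measure of the driftless agents in \eqref{move}. Whatever the controller, $\sqrt N\,W_2(\mu_t,\mu_t')\le\sqrt N\um s\le1$. Proposition~\ref{tail} applied to $\mu_t'$ proves both claims.

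2. Suppose $\tau_*>N^{-1/2}$, and let $\theta\ge\tau$ be the period. If $\theta\ge\tau_*$, no message is sent in $(t-s,t]$, except for a fraction at most $\ell^{-8}$ of the times $t$. If $\theta<\tau_*$, the definition of $\tau_*$ forces $R\le\tau_*^{-2}$. Then at most $R(s+\theta)\le2/\tau_*$ bits are sent in $(t-s,t]$. In both cases, outside that fraction of times, the string $\mathsf M$ of new messages has at most $2^{2/\tau_*}$ possible values.

Let $\PP_{\mathsf m}$ be the law obtained by feeding the agents a fixed string $\mathsf m$. Proposition~\ref{tail} applies under $\PP_{\mathsf m}$. Let $B$ be its exceptional event for $(\mu_t,\nu_t)$. By the substitution principle,
\[
\PP(B)=\sum_{\mathsf m}\PP(B,\ \mathsf M=\mathsf m)\le\sum_{\mathsf m}\PP_{\mathsf m}(B)\le2^{2/\tau_*}\cdot2e^{-\ell^{16}/2\tau_*}\le\frac1\ell .
\]
Take expectations and average over $t$.
\end{proof}

\section{Broadcast Feedback Law: Design and Optimality}\label{s5}

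\subsection{Feedback Control Law Design}

Set $\theta=\tau_*\ell^3$. If $\theta>1$, no messages are sent and all agents use $u=b$. Otherwise let $t_n=n\theta$ and $t_n'=t_n+\theta/2$. Choose the gain
\[
\kappa(t)=D\quad\text{on }[t_n,t_n'),\qquad \kappa(t)=DN^{2(t-t_n')/\theta}\quad\text{on }[t_n',t_{n+1}).
\]
On the second interval,
\begin{equation}\label{gain}
\kappa(t)-D=\frac{2\ell}\theta\,a(t_n',t),\qquad a(t_n',t_{n+1})\ge\sqrt N .
\end{equation}

\paragraph{Density estimate} At time $t_n$, the coordinator computes
\begin{equation}\label{qn}
q_n(x,t)=\frac1N\sum_ik_{t_n,t}\bigl(x,x_i(t_n)\bigr),\qquad\text{so that}\quad q_n(\cdot,t)\nu_t=S_{t_n,t}\mu_{t_n}.
\end{equation}
It then tests the condition
\[
\mathcal G_n:\qquad\|q_n(\cdot,t)-1\|_\infty\le\frac\ell{\sqrt{Na(t_n,t)}}\quad\text{for all }t\in[t_n+\theta/4,\,t_{n+1}].
\]

\paragraph{Message} Partition $\Omega$ by a square grid of side $r=\sqrt{\theta/\ell}$. If $\mathcal G_n$ holds, the coordinator broadcasts the $\nu_{t_n'}$-average of $q_n(\cdot,t_n')$ on each cell, rounded to a multiple of $1/N$. Otherwise it broadcasts the value $1$ for each cell. Let $\bar q_n$ be the resulting step function, rescaled so that $\bar q_n\nu_{t_n'}$ has mass one. A message has at most $C\ell^2/\theta$ bits. This is below $R\theta$, because $R\theta^2\ge\ell^6$.

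\paragraph{Drift} On $[t_n,t_n')$ the agents use $b$. On $[t_n',t_{n+1})$ they use the Onsager feedback
\begin{equation}\label{law}
\boxed{\,u=v_d+\kappa\nabla\ln\rho_d-(\kappa-D)\nabla\ln\bar\rho,\qquad \bar\rho(t)=S_{t_n',t}\bigl(\bar q_n\nu_{t_n'}\bigr).\,}
\end{equation}
If $\mathcal G_n$ fails, then $\bar\rho=\rho_d$ and $u=b$. The drift field on $[t_n,t_{n+1}')$ is determined at time $t_n$. Hence, on this interval, the agents are conditionally independent given $\F_{t_n}$.

\subsection{Admissibility and Optimal Tracking}

\begin{proposition}\label{window}
On $\mathcal G_n$, the field \eqref{law} satisfies $|u-b|\le C/\ell$, so it respects the speed limit. For $t\in[t_n',t_{n+1}']$, the conditional mean $m_t=\E[\mu_t\mid\F_{t_n}]$ then satisfies
\begin{align}
\|m_t-\nu_t\|_\infty&\le C\ell/\sqrt{N\theta},\label{w1}\\
\|m_t-\nu_t\|_{-1,2}&\le C\|S_{t_n,t_n'}(\mu_{t_n}-\nu_{t_n})\|_{-1,2}+CN^{-1/2},\label{w2}\\
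\|m_{t_{n+1}}-\nu_{t_{n+1}}\|_{-1,\infty}&\le CN^{-1/2}.\label{w3}
\end{align}
\end{proposition}

\begin{proof}
1. Let $\zeta=(q_n(\cdot,t_n')-\bar q_n)\nu_{t_n'}$. By $\mathcal G_n$ and \eqref{max}, $\|\nabla q_n(\cdot,t_n')\|_\infty\le C\ell/(\theta\sqrt N)$. Before rounding, $\zeta$ has zero mean on each cell and is bounded by $Cr\ell/(\theta\sqrt N)$. On a convex set, the $L^1$ Poincar\'e constant is at most half the diameter~\cite{AD}. Rounding and rescaling add a function of zero mass bounded by $C/N$. Therefore
\begin{equation}\label{zeta}
\|\zeta\|_\infty\le C\sqrt{\frac\ell{N\theta}},\qquad \|\zeta\|_{-1,\infty}\le\frac{Cr^2\ell}{\theta\sqrt N}+\frac CN\le\frac C{\sqrt N}.
\end{equation}

2. Write $\bar q=\bar\rho/\rho_d$ and $a=a(t_n',t)$, for $t\in(t_n',t_{n+1}]$. Then
\[
\bar q(x,t)=q_n(x,t)-\int k_{t_n',t}(x,y)\zeta(y)\dd y .
\]
Since $\|\nabla_yk(x,\cdot)\|_1\le Ca^{-1/2}$, condition $\mathcal G_n$ and \eqref{zeta} give $\|\bar q(t)-1\|_\infty\le C\ell/\sqrt{Na}$. Use this at the time corresponding to $a/2$, and apply \eqref{max}. We get $\|\nabla\bar q(t)\|_\infty\le C\ell/(a\sqrt N)$. Moreover, \eqref{max} gives $\|\bar q(t)-1\|_\infty\le C\ell/\sqrt{N\theta}\le1/2$. By \eqref{gain},
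\[
|u-b|\le\frac{2\ell a}\theta\cdot\frac{C\ell}{a\sqrt N}=\frac{C\ell^2}{\theta\sqrt N}\le\frac C\ell .
\]

3. The drift is $b$ on $[t_n,t_n')$, so $m_{t_n'}=\bar q_n\nu_{t_n'}+\zeta$. The density $\bar\rho$ solves the Fokker--Planck equation of the field actually applied. Thus, for $t\in[t_n',t_{n+1}']$,
\[
m_t-\nu_t=S_{t_n',t}\bigl((\bar q_n-1)\nu_{t_n'}\bigr)+U_{t_n',t}\zeta .
\]
The Gaussian bound on $U$ and \eqref{zeta} give \eqref{w1}. Estimate \eqref{sob1} and \eqref{zeta} give \eqref{w2}. At $t=t_{n+1}$, the first term is bounded by $Ce^{-c\sqrt N}$, by \eqref{gain} and Lemma~\ref{ker}. Then \eqref{sob1} gives \eqref{w3}.
\end{proof}

\begin{lemma}\label{test}
For every initial configuration and every $t_n\ge\ell^2+1$, we have $\PP(\mathcal G_n^c)\le e^{-c\ell^2}$.
\end{lemma}

\begin{proof}
1. Suppose first that the $x_i(t_n)$ are independent, with mean density $m\le C$ and $\|m-\nu_{t_n}\|_{-1,\infty}\le CN^{-1/2}$. With $k=k_{t_n,t}(x,\cdot)$ and $a=a(t_n,t)\ge D\theta/4$,
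\[
q_n(x,t)-1=\int(k-1)\dd(\mu_{t_n}-m)+\int k\dd(m-\nu_{t_n}).
\]
The second term is at most $C/\sqrt{Na}$. By Lemma~\ref{ker}, Bernstein's inequality applies to the first with $M,v\le C/(Na)$. So $\|q_n(\cdot,t)-1\|_\infty\le\ell/(2\sqrt{Na})$ outside an event of probability $e^{-c\ell^2}$. Apply this at $t_n+\theta/4$ and at the $O(\ell)$ later times at which $a$ doubles. By \eqref{max}, $\mathcal G_n$ then holds with probability at least $1-e^{-c\ell^2}$.

2. By \eqref{w1} and \eqref{w3}, Step 1 gives $\PP(\mathcal G_j\cap\mathcal G_{j+1}^c)\le e^{-c\ell^2}$ for all $j$. Let $n_0=n-\lceil\ell^2/\theta\rceil$. If $\mathcal G_n$ fails, then either one of these events occurs with $n_0\le j<n$, or all of $\mathcal G_{n_0},\dots,\mathcal G_n$ fail.

In the latter case, the drift is $b$ throughout $[t_{n_0},t_n]$. By the substitution principle, its probability is at most that of $\mathcal G_n^c$ for agents that always use $b$ after $t_{n_0}$. Given $\F_{t_{n_0}}$, such agents are independent. Their densities at $t_n$ are uniformly within $e^{-c\ell^2}$ of $\nu_{t_n}$, by Lemma~\ref{ker} with $\kappa=D$. Step 1 applies again, and a union bound finishes the proof.
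\end{proof}

\begin{theorem}[Exact value of coordination]\label{thm:value}
Assume \textup{(A1)} and \textup{(A2)}. For every initial configuration, the controller above belongs to $\mathcal C(\tau,R)$ and satisfies
\begin{equation}\label{upper}
N\,\E W_2^2(\mu_t,\nu_t)\le\frac{|\Omega|}{4\pi}\ln(N\tau_*)+C\sqrt{\ell\ln\ell}\qquad\text{for all }t\ge2\ell^2 .
\end{equation}
Consequently, uniformly in $\tau$ and $R$,
\[
\boxed{\;\mathcal V_N(\tau,R)=\frac1N\Bigl[\frac{|\Omega|}{4\pi}\ln(N\tau_*)+O\bigl(\sqrt{\ln N\ln\ln N}\bigr)\Bigr].\;}
\]
\end{theorem}

\begin{proof}
If $\tau_*\ell^3>1$, the agents are independent, and their mean density is within $e^{-c\ell^2}$ of $\nu_t$. Lemma~\ref{up} with $\theta=1$, together with \eqref{bb}, gives \eqref{upper}.

Otherwise choose $n$ with $t\in[t_n',t_{n+1}')$. By Lemma~\ref{test}, the complement of $\mathcal G_{n-1}\cap\mathcal G_n$ is negligible. On $\mathcal G_n$, Lemma~\ref{up} applies conditionally on $\F_{t_n}$, by \eqref{move} and \eqref{w1}. It bounds the distance from $\mu_t$ to $m_t=\E[\mu_t\mid\F_{t_n}]$.

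It remains to bound $W_2(m_t,\nu_t)\le C\|m_t-\nu_t\|_{-1,2}$. Let $\xi_n=\mu_{t_n}-\E[\mu_{t_n}\mid\F_{t_{n-1}}]$. On $\mathcal G_{n-1}\cap\mathcal G_n$, estimates \eqref{w2}, \eqref{w3} and \eqref{sob1} give
\[
\|m_t-\nu_t\|_{-1,2}\le C\|S_{t_n,t_n'}\xi_n\|_{-1,2}+CN^{-1/2}.
\]
By conditional independence, \eqref{sob2} and \eqref{move},
\[
\E\|S_{t_n,t_n'}\xi_n\|_{-1,2}^2\le\frac C{N^2\theta}\sum_i\E|x_i(t_n)-x_i(t_{n-1})|^2\le\frac CN .
\]
Hence $(N\,\E W_2^2(\mu_t,\nu_t))^{1/2}\le(\frac{|\Omega|}{4\pi}\ln(N\theta))^{1/2}+C\sqrt{\ln\ell}$. Squaring proves \eqref{upper}. Theorem~\ref{thm:low} supplies the matching lower bound.
\end{proof}

\begin{remark}
For $\tau=0$ and $R=N^\beta$ with $\beta\ge0$, the theorem gives
\[
\lim_{N\to\infty}\frac N{\ln N}\,\mathcal V_N=\frac{|\Omega|}{4\pi}\Bigl(1-\frac{\min(\beta,1)}2\Bigr).
\]
The centralized constant $|\Omega|/8\pi$ is reached if and only if $R\ge N^{1-o(1)}$ and $\tau\le N^{-1/2+o(1)}$. Reaching it requires only a vanishing correction $|u-b|\le C/\ln N$ to the uncoordinated drift.
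\end{remark}

\section{Local Feedback Law: Implementation and Optimality}\label{s6}

The law \eqref{law} uses a coordinator and a rapidly growing gain. We now reach the centralized optimum with neither.

\subsection{Local Feedback Law Design}

Set $\theta=N^{-1/2}\ell^6$ and $r_N=N^{-1/4}\ell^5$, and define $t_n,t_n'$ as before. Let $\kappa=D$ on $[t_n,t_n')$ and $\kappa=\ell$ on $[t_n',t_{n+1})$. Divide time into epochs of $\lceil N^2/\theta\rceil$ periods. In the first $\lceil\ell^2/\theta\rceil$ periods of each epoch, keep $\kappa=D$. This pause makes the swarm forget its past.

With $q_n$ given by \eqref{qn}, the drift on $[t_n,t_{n+1})$ is
\begin{equation}\label{loc}
\boxed{\,u=\operatorname{sat}\bigl(b-(\kappa-D)\nabla q_n/q_n\bigr),\,}
\end{equation}
where $\operatorname{sat}$ is the radial projection onto $\{|u|\le\um\}$, as in~\cite{LDS}. In the sums defining $q_n(x,t)$ and $\nabla q_n(x,t)$, we keep only the terms with $|x_i(t_n)-x|\le r_N$. If the truncated $q_n$ vanishes, we use $b$. An agent thus needs only the demand, a clock, its own position and the last sampled positions of nearby agents.

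\subsection{Optimality of the Local Law}

\begin{theorem}[Local feedback is asymptotically optimal]\label{thm:local}
Assume \textup{(A1)} and \textup{(A2)}. For every initial configuration, the controller \eqref{loc} satisfies
\[
N\mathcal J(u)\le\frac{|\Omega|}{8\pi}\ell+C\sqrt{\ell\ln\ell}.
\]
Hence $\mathcal J(u)/\mathcal V_N(0,\infty)\to1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Consider one epoch. By Lemma~\ref{ker}, the joint law of the agents after the pause is within $e^{-c\ell^2}$ of $\nu_t^{\otimes N}$ in total variation, whatever the past. We may therefore shift time and assume that the $x_i(0)$ are independent with law $\nu_0$. The pause and the following unit of time contribute at most $C\ell^2/N^2$ to $\mathcal J$. In Steps 1--3 we omit the truncation at $r_N$.

1. Define
\[
\mathcal H_n=\bigl\{\|q_n(\cdot,t_n+\theta/4)-1\|_\infty\le\ell^4/\sqrt{N\theta}\bigr\},\qquad \mathcal H_{<n}=\bigcap_{j<n}\mathcal H_j .
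\]
On $\mathcal H_n$, \eqref{max} gives $q_n\ge1/2$ and $|\nabla q_n|\le C\ell^4/(\theta\sqrt N)=C\ell^{-2}$ for $t\ge t_n'$. So $|u-b|\le C/\ell$, and saturation is inactive. Consequently $\E[\mu_t\mid\F_{t_n}]=S_{t_n,t}\mu_{t_n}$ for $t\in[t_n,t_{n+1}']$.

Put $\xi_0=\mu_0-\nu_0$ and $\xi_j=\mathbf 1_{\mathcal H_{<j}}(\mu_{t_j}-\E[\mu_{t_j}\mid\F_{t_{j-1}}])$. By induction, on $\mathcal H_{<n}$,
\begin{equation}\label{mart}
S_{t_n,t}\mu_{t_n}-\nu_t=\sum_{j=0}^nS_{t_j,t}\xi_j .
\end{equation}

2. We show that all $\mathcal H_n$ in the epoch hold with high probability. Fix $x$ and $t=t_n+\theta/4$. Let $a_j=a(t_j,t)\ge D\theta(n-j+1/4)$ and $k_j=k_{t_j,t}(x,\cdot)$. By \eqref{mart}, $q_n(x,t)-1=\sum_j\int k_j\dd\xi_j$ on $\mathcal H_{<n}$. By Bernstein's inequality, the term $j=0$ exceeds $\ell/\sqrt{N\theta}$ in modulus with probability at most $e^{-c\ell^2}$.

The remaining sum is $\sum_{j\ge1}\sum_id_{ij}$, where
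\[
d_{ij}=\frac1N\mathbf 1_{\mathcal H_{<j}}\bigl(k_j(x_i(t_j))-\E[k_j(x_i(t_j))\mid\F_{t_{j-1}}]\bigr).
\]
By conditional independence, these are martingale differences when ordered first by $j$ and then by $i$. Set
\[
\omega_j(y)=\frac1{a_j}\Bigl(1+\frac{|x-y|^2}{a_j}\Bigr)^{-2},\qquad
Z=\max_{i,j}\Bigl(1+\frac{|x_i(t_j)-x_i(t_{j-1})|}{\sqrt\theta}\Bigr)^5 .
\]
Lemma~\ref{ker} gives $|\nabla k_j|\le Ca_j^{-1/2}\omega_j$. Also $\omega_j(y')\le C\omega_j(y)(1+|y-y'|/\sqrt\theta)^4$. Compare $k_j(x_i(t_j))$ with $k_j(x_i(t_{j-1}))$ and use \eqref{move} to get
\[
|d_{ij}|\le\frac CN\mathbf 1_{\mathcal H_{<j}}\sqrt{\theta/a_j}\;\omega_j(x_i(t_{j-1}))\,Z .
\]
During one period, each agent moves at most $C\sqrt\theta$ with conditional probability at least $1/2$. On $\mathcal H_{j-1}$, the conditional mean of $\mu_{t_j}$ has density at most $2\Lambda$. Hence, on this event,
\[
\int\omega_j^2\dd\mu_{t_{j-1}}\le C\,\E\Bigl[\int\omega_j^2\dd\mu_{t_j}\Bigm|\F_{t_{j-1}}\Bigr]\le\frac C{a_j}.
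\]
It follows that $\sum d_{ij}^2\le CZ^2N^{-1}\sum_j\theta/a_j^2\le CZ^2/(N\theta)$.

There are at most $N^4$ pairs $(i,j)$, so \eqref{move} gives $\|Z\|_p\le C\ell^{5/2}$ for $p=\ell$. Burkholder's inequality~\cite{Bur} states that $\|\sum d_{ij}\|_p\le p\,\|(\sum d_{ij}^2)^{1/2}\|_p$. By Markov's inequality,
\[
\PP\Bigl(\Bigl|\sum d_{ij}\Bigr|>\frac{\ell^4}{4\sqrt{N\theta}}\Bigr)\le\bigl(C/\sqrt\ell\bigr)^\ell\le N^{-20}.
\]
We have $|\nabla q_n(\cdot,t)|\le C\theta^{-3/2}$. Take a union bound over a net of mesh $N^{-2}$ and over the at most $N^3$ periods. All $\mathcal H_n$ then hold with probability at least $1-N^{-10}$.

3. Let $t\ge1$, with $t\in[t_n',t_{n+1}')$. On $\mathcal H_n$, Lemma~\ref{up} applies conditionally on $\F_{t_n}$, with mean $S_{t_n,t}\mu_{t_n}$. The terms of \eqref{mart} are orthogonal for the norm $(\E\|\cdot\|_{-1,2}^2)^{1/2}$. Now $a(0,t)\ge D$, $a(t_n,t)\ge D\theta/2$ and $a(t_{n-j},t)\ge j\ell\theta/2$. Thus \eqref{sob2} and \eqref{move} give
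\[
\E\Bigl\|\sum_{j=0}^nS_{t_j,t}\xi_j\Bigr\|_{-1,2}^2\le\frac CN\Bigl(1+\frac1\ell\sum_{j\ge1}\frac{e^{-cj\theta}}j\Bigr)\le\frac CN .
\]
By \eqref{bb} and the triangle inequality,
\[
\bigl(N\,\E W_2^2(\mu_t,\nu_t)\bigr)^{1/2}\le\Bigl(\frac{|\Omega|}{4\pi}\ln(N\theta)\Bigr)^{1/2}+C\sqrt{\ln\ell},\qquad \ln(N\theta)=\frac\ell2+6\ln\ell .
\]

4. Finally, restore the truncation. When $\kappa>D$, we have $D\theta/2\le a(t_n,t)\le\ell\theta$, so $r_N^2/a(t_n,t)\ge\ell^3$. By Lemma~\ref{ker}, truncation changes $q_n$ and $\nabla q_n$ by at most $e^{-\ell^2}$. On $\mathcal H_n$, it therefore changes the drift by at most $C\ell e^{-\ell^2}$. Stop both systems at the first failure of some $\mathcal H_n$, or at the end of the epoch. By Girsanov's theorem and Pinsker's inequality, the stopped laws are within $e^{-c\ell^2}$ in total variation. The bound of Step 3 is thus unchanged. The last assertion follows from Theorem~\ref{thm:low}.
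\end{proof}

\begin{remark}
All results are asymptotic in $N$ for fixed $D>0$. They describe the regime $\um\sqrt{|\Omega|/N}\ll D$, which does not include the low-noise simulations of~\cite{LDS}. The error constants depend on $\Lambda$, which is large for narrow targets. Our laws use the exact field $v_d$ and the estimator \eqref{qn}. We make no optimality claim for the fixed Gaussian kernel or the filtered velocities used in~\cite{LDS}.
\end{remark}

\section{Conclusion}\label{s7}

This paper determined the leading term of the optimal tracking error of a noisy, speed-limited swarm in a convex planar domain. The result covers every broadcast rate and period, for positive Lipschitz demands that can be transported with speed to spare. Coordination can remove half of the random matching cost asymptotically, and no more. Assignment-free Onsager feedback achieves this reduction, either with about one broadcast bit per agent per unit time or with local observations alone. The next-order term, and the regime in which the noise vanishes as the swarm grows, remain to be determined.

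\begin{thebibliography}{99}
\bibitem{EB} K. Elamvazhuthi, S. Berman, Mean-field models in swarm robotics: a survey, Bioinspir. Biomim. 15 (2020) 015001.
\bibitem{ZHL} T. Zheng, Q. Han, H. Lin, Transporting robotic swarms via mean-field feedback control, IEEE Trans. Automat. Control 67 (2022) 4170--4177.
\bibitem{LDS} C. Lei, J. Dai, D. Shi, Multi-target tracking via mean field feedback control, arXiv:2611.12230.
\bibitem{AKT} M. Ajtai, J. Koml\'os, G. Tusn\'ady, On optimal matchings, Combinatorica 4 (1984) 259--264.
\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, Phys. Rev. E 90 (2014) 012118.
\bibitem{AST} L. Ambrosio, F. Stra, D. Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173 (2019) 433--477.
\bibitem{AGT} L. Ambrosio, M. Goldman, D. Trevisan, On the quadratic random matching problem in two-dimensional domains, Electron. J. Probab. 27 (2022).
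\bibitem{AG} L. Ambrosio, F. Glaudo, Finer estimates on the 2-dimensional matching problem, J. \'Ec. polytech. Math. 6 (2019) 737--765.
\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan, Exact asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717.
\bibitem{Xu} Y. Xu, Random matching between distinct distributions in two dimensions, arXiv:2610.40509.
\bibitem{KMP} D. Kalise, L. M. Moschen, G. A. Pavliotis, Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees, arXiv:2612.45336.
\bibitem{Mun} S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.
\bibitem{NE} G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. 43 (2004) 413--436.
\bibitem{TM} S. Tatikonda, S. Mitter, Control under communication constraints, IEEE Trans. Automat. Control 49 (2004) 1056--1068.
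\bibitem{BGK} Z. I. Botev, J. F. Grotowski, D. P. Kroese, Kernel density estimation via diffusion, Ann. Statist. 38 (2010) 2916--2957.
\bibitem{Tan} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979) 163--177.
\bibitem{Dav} E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.
\bibitem{WY} F.-Y. Wang, L. Yan, Gradient estimate on the Neumann semigroup and applications, arXiv:1009.1965.
\bibitem{Bro} R. M. Brown, The trace of the heat kernel in Lipschitz domains, Trans. Amer. Math. Soc. 339 (1993) 889--900.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{Pey} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018) 1489--1501.
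\bibitem{AD} G. Acosta, R. G. Dur\'an, An optimal Poincar\'e inequality in $L^1$ for convex domains, Proc. Amer. Math. Soc. 132 (2004) 195--202.
\bibitem{Bur} D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Ast\'erisque 157--158 (1988) 75--94.
\end{thebibliography}
\end{document}
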